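# Incremental gradient-free methods with complexity governed by the Gaussian width of the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an average of $m$ convex functions, each $L$-Lipschitz on $\mathbb R^d$, over a compact convex set of diameter $D$ and Gaussian width $w$. A token visits the agents, and each visit provides two exact function values. We give a cyclic method whose expected error after $K$ cycles is $O(Lw/\sqrt{mK}+LD/K)$. A second cyclic method has error $\tilde O(LwK^{-3/2}+Lw\,m^{-1/3}K^{-1/2})$, and so converges at the rate $K^{-3/2}$ when $m\ge K^3$. For the uniformly randomized order we obtain $O(Lw/\sqrt N)$ after $N$ visits. The dimension enters only through $w$ and the choice of the finite-difference step. We also prove lower bounds for all randomized methods on intersections of $l_1$- and $l_2$-balls of polynomially large dimension. On these sets the rates are optimal up to logarithms, except in an explicit intermediate range of $m$.

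*2020 Mathematics Subject Classification.* 90C25, 90C56, 90C60.

*Key words and phrases.* Incremental method, gradient-free method, Gaussian width, Steiner point, oracle complexity.

## 1. Introduction

Many estimation and learning tasks on networks require minimizing a sum $F=f_1+\dots+f_m$, where only agent $i$ can evaluate $f_i$. The relevant costs are the number of evaluations and the number of messages. To compare results, we write the target error in $F$ as $\epsilon=mL\delta$, where $L$ is the Lipschitz constant of the components. We let $D$ be the diameter of the feasible set $X\subset\mathbb R^d$ and assume $\delta\le D$. The notation $\tilde O$ hides logarithmic factors.

In consensus methods, all agents work in every round. Primal-dual methods of this kind need $O(D/\delta)$ rounds on a fixed network, but they use of order $D^2/\delta^2$ subgradients at every agent [11, 18]; see [3] for a gradient-free method with local steps. In incremental methods, a token passes from agent to agent and each visit does little work [14]. Li et al. [13] combined this scheme with the Gaussian oracle of [15]. They proved that $O(md^2D^2/\delta^2)$ visits suffice in cyclic order, and $O(d^2D^2/\delta^2)$ in randomized order.

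Later work improves both bounds. For the randomized order, Shamir [19] obtains $O(dD^2/\delta^2)$; see also [7]. He also treats other norms, given a suitable strongly convex regularizer, and this makes the dependence on $d$ logarithmic for the simplex with Euclidean Lipschitz constants. In high dimension, the factor $d$ is necessary on the Euclidean ball, up to a logarithm [9, 22]. For the cyclic order, one can use each cycle as a mini-batch in stochastic gradient descent or in the parallel methods of [4, 6]. The best bound that we know how to extract from these works is
$$\tilde O\big(dD^2/\delta^2+m\min\{D^2/\delta^2,\ d^{1/3}(D/\delta)^{2/3}\}\big)$$
visits. The cutting-plane method of [16] uses $\tilde O(md^2)$ evaluations.

We replace the dimension by the Gaussian width $w$ of $X$, and we lower the number of cycles. One always has $w\le D\sqrt d$, while $w\le D\sqrt{2\log V}$ for a polytope with $V$ vertices. The table gives our bounds for convex $L$-Lipschitz components on $\mathbb R^d$, with two exact values per visit.

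| Order | Visits in [13] | Visits in this paper |
|---|---|---|
| cyclic | $O(md^2D^2/\delta^2)$ | $O(w^2/\delta^2+mD/\delta)$, Theorem 3.2 |
| cyclic | $O(md^2D^2/\delta^2)$ | $\tilde O(m(w/\delta)^{2/3}+m^{1/3}w^2/\delta^2)$, Theorem 3.4 |
| randomized | $O(d^2D^2/\delta^2)$ | $O(w^2/\delta^2)$, Theorem 4.1 |

For example, take the unit $l_1$-ball with $d\ge\delta^{-4}$ and $m\ge\delta^{-2}$. The earlier cyclic bounds above are of order at least $\delta^{-2}$ cycles. Theorem 3.4 gives $\tilde O(\delta^{-2/3})$ cycles, and this exponent is optimal when $d$ is polynomially large. The gain is not universal. On the Euclidean ball, Theorem 4.1 only recovers [19], and at sufficiently high accuracy the bounds derived from [6, 16] are smaller than ours. Our cyclic methods also require memory at the agents.

Several ingredients are known. The mirror map is the averaged perturbed leader [1, 8]. The multiplier update comes from progressive hedging [17]. The second cyclic method uses level sets as in [12], and it relies on the fact that Steiner points of nested sets move little [5]. The new steps are a variance bound for the two-point oracle in terms of $w$, and a way to turn small movement of the Steiner point into the rate $K^{-3/2}$ with one oracle call per visit. The exponent $2/3$ also occurs in parallel optimization [4] and in matrix games [10].

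Section 2 states the problem and proves the smoothing estimates. Sections 3 and 4 treat the cyclic and randomized orders. Section 5 gives lower bounds, and Section 6 concludes.

## 2. Problem and Gaussian smoothing

### 2.1. Problem

We consider
$$\min_{x\in X}\ f(x):=\frac1mF(x)=\frac1m\sum_{i=1}^mf_i(x),\tag{1}$$
with minimizer $x^*$ and optimal value $f^*$. An error $\epsilon$ in $F$ is an error $L\delta$ in $f$. The norm $\|\cdot\|$ is Euclidean. Throughout, $u$ and $\zeta$ are standard Gaussian vectors in $\mathbb R^d$, and $C,c>0$ are absolute constants that may change from line to line.

For a nonempty compact convex set $Y$, let $\sigma_Y(\theta)=\max_{x\in Y}\langle\theta,x\rangle$. The Gaussian width of $Y$ is $E\sigma_Y(\zeta)$.

**Assumption 1.** *Each $f_i$ is convex and $L$-Lipschitz on $\mathbb R^d$. The set $X$ is compact and convex. A point $x_0\in X$ is given, together with positive upper bounds $D$ and $w$ on the diameter and Gaussian width of $X$.*

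The functions are defined on all of $\mathbb R^d$ because Gaussian differences leave $X$, as they do in [13]. An unbounded feasible set can be intersected with a ball around $x_0$ that contains $x^*$. A segment of length $l$ has Gaussian width $l/\sqrt{2\pi}$, so we may and do assume $D\le3w$.

A *visit* to agent $i$ allows two evaluations of $f_i$. A *cycle* visits $1,\dots,m$ in this order. Computations that involve only $X$ and known data are not counted.

### 2.2. Gaussian smoothing of the components

For $\mu>0$, put $f_i^\mu(z)=Ef_i(z+\mu u)$. A visit at the point $z$ draws a fresh $u$ and returns
$$v=\frac{f_i(z+\mu u)+f_i(z-\mu u)}2,\qquad g=h(u)\,u,\qquad h(u)=\frac{f_i(z+\mu u)-f_i(z-\mu u)}{2\mu}.\tag{2}$$
By convexity, $v\ge f_i(z)$. By [15] and the symmetry of $u$, the function $f_i^\mu$ is convex and
$$f_i\le f_i^\mu\le f_i+\mu L\sqrt d,\qquad Ev=f_i^\mu(z),\qquad Eg=\nabla f_i^\mu(z).\tag{3}$$

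We use two standard facts about Gaussian vectors. The Poincaré inequality states that $\operatorname{Var}\varphi(u)\le E\|\nabla\varphi(u)\|^2$. Gaussian concentration states that $P(\varphi(u)-E\varphi(u)>tL)\le e^{-t^2/2}$ for $t\ge0$ and $L$-Lipschitz $\varphi$. The function $h$ in (2) is odd and $L$-Lipschitz, so $P(\pm h(u)>tL)\le e^{-t^2/2}$.

### 2.3. Gaussian smoothing of the feasible set

For $\eta>0$, define
$$\Psi(\theta)=E\sigma_X(\theta+\eta\zeta),\qquad\kappa=w/\eta.$$
This function is smooth and convex. It satisfies $\Psi\ge\sigma_X$ and $\Psi(0)\le\eta w$. Its gradient $\nabla\Psi(\theta)$ is the mean of the maximizer of $\langle\theta+\eta\zeta,\cdot\rangle$ over $X$, so it lies in $X$. Gaussian integration by parts gives
$$\operatorname{tr}\nabla^2\Psi(\theta)=\eta^{-1}E\langle\zeta,\nabla\sigma_X(\theta+\eta\zeta)\rangle\le\eta^{-1}E\sigma_X(\zeta)\le\kappa.\tag{4}$$
Write $B_\theta(y)=\Psi(\theta+y)-\Psi(\theta)-\langle\nabla\Psi(\theta),y\rangle\ge0$. Although $E\|g\|^2$ can be of order $dL^2$, the next lemma shows that $g$ is small when measured by $B_\theta$.

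**Lemma 2.1.** *For all $\theta,y,a\in\mathbb R^d$, and for $g$ given by (2),*
$$B_\theta(y+a)\le2B_\theta(y)+\kappa\|a\|^2,\qquad EB_\theta(-g)\le22\kappa L^2.$$

*Proof.* Write $B=B_\theta$. By (4), $0\preceq\nabla^2B\preceq\kappa I$. Since $B\ge0$, this gives $\|\nabla B\|^2\le2\kappa B$. Hence
$$B(y+a)\le B(y)+\langle\nabla B(y),a\rangle+\tfrac\kappa2\|a\|^2\le2B(y)+\kappa\|a\|^2.$$

Next, $\frac{d}{d\tau}EB(\sqrt\tau u)=\frac12E\operatorname{tr}\nabla^2B(\sqrt\tau u)\le\kappa/2$. Thus $EB(tu)\le\kappa t^2/2$ for every real $t$. The Poincaré inequality gives
$$\operatorname{Var}B(tu)\le2\kappa t^2EB(tu)\le\kappa^2t^4,$$
and therefore $EB(tu)^2\le\frac54\kappa^2t^4$.

The function $B$ is convex, nonnegative and zero at the origin, so it is nondecreasing along every ray from the origin. On the event $(j-1)L<\pm h(u)\le jL$ we therefore have $B(-g)\le B(\mp jLu)$. Sum over $j\ge1$ and both signs, and apply the Cauchy–Schwarz inequality:
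$$EB(-g)\le2\sqrt{5/4}\;\kappa L^2\sum_{j\ge1}j^2e^{-(j-1)^2/4}.$$
The series is less than $9.7$, which proves the claim. □

**Lemma 2.2.** *Let $\eta=7L\sqrt M$ and $\theta_1=0$. For $t=1,\dots,M$, let $z_t=\nabla\Psi(\theta_t)$, let $g_t$ be returned by a visit at $z_t$, and set $\theta_{t+1}=\theta_t-g_t+a_t$ with arbitrary vectors $a_t$. Then, for all $x\in X$ simultaneously,*
$$\sum_{t=1}^M\langle g_t-a_t,z_t-x\rangle\le\Gamma+\kappa\sum_{t=1}^M\|a_t\|^2,\tag{5}$$
*where $\Gamma=\eta w+2\sum_tB_{\theta_t}(-g_t)\ge0$. Moreover,*
$$E\Gamma+4\kappa ML^2\le14Lw\sqrt M.\tag{6}$$

*Proof.* We have $-\sum_t\langle g_t-a_t,x\rangle=\langle\theta_{M+1},x\rangle\le\Psi(\theta_{M+1})$, and
$$\Psi(\theta_{t+1})-\Psi(\theta_t)+\langle g_t-a_t,z_t\rangle=B_{\theta_t}(a_t-g_t).$$
Summation and the first part of Lemma 2.1 give (5). The second part, applied conditionally on the past, bounds the left side of (6) by
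$$\eta w+48\kappa ML^2=(7+48/7)Lw\sqrt M.\qquad\square$$

## 3. Incremental gradient-free methods with cyclic order

Agent $i$ keeps a multiplier $s_i\in\mathbb R^d$. The family $s=(s_1,\dots,s_m)$ is kept in the set
$$S=\Big\{s:\ \sum_is_i=0,\ \ \sum_i\|s_i\|^2\le mL^2\Big\}.$$
Both methods of this section use the following cycle. It depends on a penalty $\rho>0$ and an *anchor* $p\in X$.

> **Procedure CYCLE($p$)**
>
> **Step 1:** For $i=1,\dots,m$: set $z=\nabla\Psi(\theta)$ and $y_i=p-z$, obtain $(v,g)$ from a visit to agent $i$ at $z$, and update
> $$\theta\leftarrow\theta-g+s_i+\rho y_i.$$
> **Step 2:** Update $s\leftarrow\Pi_S[s+\rho(y_1,\dots,y_m)]$.

The Euclidean projection $\Pi_S$ subtracts a common mean and then multiplies by a common scalar. The token computes both from running sums, and each agent applies them at its next visit. Messages therefore contain $O(d)$ numbers.

We index visits by $t$. We write $i_t,z_t,y_t,v_t,g_t$ for the corresponding quantities, and $\lambda_t$ for the multiplier used at visit $t$. Lemma 2.2 applies with $a_t=\lambda_t+\rho y_t$.

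The first lemma passes from values at different query points to the value of $F$ at one point. It holds for every realization and for arbitrary anchors.

**Lemma 3.1.** *Consider $T$ cycles along which $s$ starts from $0$ and is updated by Step 2. Let $\bar z$ be the mean of their $mT$ query points. Then*
$$mTf(\bar z)\le\sum_t\Big[f_{i_t}(z_t)+\langle\lambda_t,y_t\rangle+\frac\rho2\|y_t\|^2\Big]+\frac{mL^2}{2\rho}.\tag{7}$$

*Proof.* Choose $\xi_i\in\partial f_i(\bar z)$, let $\bar\xi$ be their mean, and put $s_i^*=\xi_i-\bar\xi$. Then $s^*\in S$. By convexity,
$$mTf(\bar z)-\sum_tf_{i_t}(z_t)\le\sum_t\langle\xi_{i_t},\bar z-z_t\rangle=\sum_t\langle s^*_{i_t},\bar z-z_t\rangle=\sum_t\langle s^*_{i_t},y_t\rangle.$$
The first equality uses $\sum_t(\bar z-z_t)=0$. The second uses $\sum_is_i^*=0$ and the fact that the anchor is constant within a cycle.

Since $\Pi_S$ is nonexpansive, one cycle, which changes $s$ to $s^+$, satisfies
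$$\sum_i\langle s_i^*-s_i,y_i\rangle\le\frac{\|s-s^*\|^2-\|s^+-s^*\|^2}{2\rho}+\frac\rho2\sum_i\|y_i\|^2.$$
Sum over the cycles and use $\|s^*\|^2\le mL^2$. □

### 3.1. Averaged anchors

> **Algorithm AIGF**
>
> **Initialization:** Given $K\ge1$ and $\mu>0$, set $\eta=7L\sqrt{mK}$, $\rho=L/D$, $\theta=0$, $s=0$ and $p_1=x_0$.
>
> **Step 1:** For $k=1,\dots,K$: run CYCLE($p_k$), and let $p_{k+1}$ be the mean of its $m$ query points.
>
> **Step 2:** Output the mean $\hat x$ of all query points.

**Theorem 3.2.** *Under Assumption 1, for all $m,K\ge1$, the output of Algorithm AIGF satisfies*
$$Ef(\hat x)-f^*\le\frac{14Lw}{\sqrt{mK}}+\frac{LD}K+\mu L\sqrt d.\tag{8}$$

*Proof.* Let $\bar y=p_k-p_{k+1}$ be the mean of the vectors $y_t$ in cycle $k$. Then
$$2\langle\bar y,p_k-x^*\rangle=\|p_k-x^*\|^2-\|p_{k+1}-x^*\|^2+\|\bar y\|^2.$$
The multipliers sum to zero, and $m\|\bar y\|^2\le\sum_t\|y_t\|^2$. Summing over the visits of this cycle, we obtain
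$$\begin{aligned}\sum_t\langle a_t,z_t-x^*\rangle&=\rho m\langle\bar y,p_k-x^*\rangle-\sum_t\big[\langle\lambda_t,y_t\rangle+\rho\|y_t\|^2\big]\\&\le\frac{\rho m}2\big(\|p_k-x^*\|^2-\|p_{k+1}-x^*\|^2\big)-\sum_t\Big[\langle\lambda_t,y_t\rangle+\frac\rho2\|y_t\|^2\Big].\end{aligned}$$

Let $M=mK$. Since $\rho\|y_t\|\le L$ and $s\in S$, we have $\sum_{t=1}^M\|a_t\|^2\le4ML^2$. Summing over the cycles and applying Lemma 2.2 gives
$$E\sum_{t=1}^M\Big[\langle g_t,z_t-x^*\rangle+\langle\lambda_t,y_t\rangle+\frac\rho2\|y_t\|^2\Big]\le14Lw\sqrt M+\frac{\rho mD^2}2.$$
By (3),
$$E\langle g_t,z_t-x^*\rangle\ge Ef_{i_t}(z_t)-f_{i_t}(x^*)-\mu L\sqrt d.$$
Lemma 3.1 now yields
$$M\big(Ef(\hat x)-f^*\big)\le14Lw\sqrt M+\frac{\rho mD^2}2+\frac{mL^2}{2\rho}+M\mu L\sqrt d.$$
Substituting $\rho=L/D$ proves (8). □

**Remark 1.** Take $\mu\le\delta/(3\sqrt d)$. Then $EF(\hat x)-F(x^*)\le\epsilon\le mLD$ holds after
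$$N=mK=O\Big(\frac{m^2L^2w^2}{\epsilon^2}+\frac{m^2LD}{\epsilon}\Big)$$
visits. The corresponding bound (9) of [13] is $O(d^2m^3L^2D^2/\epsilon^2)$.

**Remark 2.** The point $z_t=\nabla\Psi(\theta_t)$ need not be computed exactly. Suppose the algorithm uses instead the mean $\tilde z_t$ of $q$ independent maximizers of $\langle\theta_t+\eta\zeta,\cdot\rangle$ over $X$. Then $E\|\tilde z_t-z_t\|^2\le D^2/q$. Lemma 2.1 is valid for any query point, so the proof changes only by the terms
$$E\langle\nabla f_{i_t}^\mu(\tilde z_t)-a_t,\tilde z_t-z_t\rangle.$$
They add at most $3LD/\sqrt q$ to (8). Thus AIGF can be run using only linear optimization over $X$.

### 3.2. Steiner anchors

The term $LD/K$ in (8) is the price of moving the anchor. We now choose anchors whose total movement is $\tilde O(w)$. The Steiner point of a nonempty compact convex set $Y$ is
$$\operatorname{st}(Y)=E\nabla\sigma_Y(\zeta)=E[\sigma_Y(\zeta)\zeta]\in Y.$$
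The following is a Gaussian form of the movement bound in [5].

**Lemma 3.3.** *If $X\supseteq Y_1\supseteq\dots\supseteq Y_{J+1}$ are nonempty compact convex sets, then*
$$\sum_{j=1}^J\|\operatorname{st}(Y_j)-\operatorname{st}(Y_{j+1})\|\le7w\sqrt{\log(2J)}.$$

*Proof.* Put $\Delta_j=\sigma_{Y_j}(\zeta)-\sigma_{Y_{j+1}}(\zeta)\ge0$. For suitable unit vectors $e_j$, the sum in question equals $\sum_jE[\Delta_j\langle\zeta,e_j\rangle]$. It is therefore at most $E[Z\sum_j\Delta_j]$, where $Z=\max_j|\langle\zeta,e_j\rangle|$.

Fix $y\in Y_{J+1}$. Then
$$0\le\sum_j\Delta_j\le\sigma_X(\zeta)-\langle\zeta,y\rangle.$$
The right side has mean at most $w$ and is $D$-Lipschitz in $\zeta$. Its second moment is thus at most $w^2+D^2\le10w^2$. Also $Ee^{Z^2/4}\le\sqrt2J$, so $EZ^2\le4\log(2J)$ by Jensen's inequality. The Cauchy–Schwarz inequality completes the proof. □

Given a budget of $K$ cycles, put
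$$P=\lceil2\log_2(2K)\rceil,\qquad K'=\lfloor(K-1)/P\rfloor.$$
If $K'=0$, the method outputs $x_0$. Otherwise set
$$J=\min\{\lfloor m^{1/3}\rfloor,K'\},\qquad n=\lfloor K'/J\rfloor,\qquad M=mn,$$
$$\eta=7L\sqrt M,\qquad r=\frac{14w\sqrt{\log(2J)}}J,\qquad\rho=\frac L{r\sqrt{Jn}}.$$

> **Procedure TEST($\gamma$)**
>
> **Initialization:** Set $Y_1=X$, $p_1=\operatorname{st}(X)$ and $s=0$.
>
> **Step 1:** For the stages $j=1,\dots,J$, do
>
> **Step 1.1:** Save $s$, set $\theta=0$, and run CYCLE($p_j$) $n$ times.
>
> **Step 1.2:** From the $M$ visits of this stage, form
> $$\ell_j(x)=\frac1M\sum_t\big[v_t+\langle g_t,x-z_t\rangle\big],\qquad Y_{j+1}=\{x\in Y_j:\ell_j(x)\le\gamma\}.$$
> If $Y_{j+1}$ is empty, stop and report failure.
>
> **Step 1.3:** Set $p_{j+1}=\operatorname{st}(Y_{j+1})$. If $\|p_{j+1}-p_j\|\le r$, accept the stage. Otherwise restore the saved $s$. Keep $Y_{j+1}$ in both cases.
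>
> **Step 2:** Return the mean $\bar z$ of the query points of the accepted stages.

> **Algorithm SIGF**
>
> **Initialization:** Use one cycle to compute $f(x_0)$. Set $\gamma_-=f(x_0)-LD$, $\gamma_+=f(x_0)$ and $\hat x=x_0$.
>
> **Step 1:** Repeat $P$ times: run TEST($\gamma$) with $\gamma=(\gamma_-+\gamma_+)/2$. If it fails, set $\gamma_-=\gamma$. Otherwise set $\gamma_+=\gamma$ and $\hat x=\bar z$.
>
> **Step 2:** Output $\hat x$.

The method uses at most $1+PJn\le K$ cycles. The first agent stores the at most $J$ current cuts and computes the anchors. Every other agent stores $O(d)$ numbers. Here the Gaussian means defining $\nabla\Psi$ and the Steiner points are assumed to be computed exactly.

**Theorem 3.4.** *Under Assumption 1, for all $m,K\ge1$ and $0<\mu\le D$, the output of Algorithm SIGF satisfies*
$$Ef(\hat x)-f^*\le CLw\log^{5/2}(2K)\Big(\frac1{K^{3/2}}+\frac1{m^{1/3}K^{1/2}}\Big)+\mu L\sqrt d.\tag{9}$$

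*Proof.* If $K'=0$, then $K$ is bounded by an absolute constant, and $f(x_0)-f^*\le3Lw$ suffices. Assume $K'\ge1$ and put
$$\omega=\frac{Lw}{J\sqrt{Jn}}.$$
Since $J^3\le m$ and $Jn\le K$, we have
$$\frac{Lw}{\sqrt M}\le\omega,\qquad LD\,2^{-P}\le\omega,\qquad\kappa\rho=\frac{\sqrt J}{98n\sqrt{m\log(2J)}}\le\frac18.\tag{10}$$

*An accepted stage.* Let stage $j$ be accepted, and let $\Gamma_j$ be the variable of Lemma 2.2 for this stage. Put
$$R_j=\Gamma_j+2\kappa ML^2,\qquad Q=\sum_t\|y_t\|^2,$$
where sums run over the stage. By (10) and $s\in S$, the right side of (5) is at most
$$R_j+2\kappa\rho^2Q\le R_j+\rho Q/4.$$
Apply (5) with $x=p_{j+1}$. Since $\ell_j(p_{j+1})\le\gamma$ and $v_t\ge f_{i_t}(z_t)$, we get
$$M\gamma\ge\sum_tf_{i_t}(z_t)+\sum_t\langle\lambda_t+\rho y_t,\ p_{j+1}-z_t\rangle-R_j-\frac\rho4Q.$$

Write $p_{j+1}-z_t=y_t+e$, where $e=p_{j+1}-p_j$ and $\|e\|\le r$. The multipliers sum to zero in each cycle, so $\sum_t\langle\lambda_t,e\rangle=0$. Moreover $\langle y_t,e\rangle\ge-\frac14\|y_t\|^2-r^2$. Therefore
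$$\sum_t\Big[f_{i_t}(z_t)+\langle\lambda_t,y_t\rangle+\frac\rho2\|y_t\|^2\Big]\le M(\gamma+\rho r^2)+R_j.\tag{11}$$

*A successful test.* By Lemma 3.3, the anchors of a successful test move by at most $rJ/2$ in total. Hence more than $J/2$ stages are accepted. The other stages leave $s$ unchanged, so Lemma 3.1 applies to the $T\ge Jn/2$ cycles of the accepted stages. Together with (11), it gives
$$f(\bar z)\le\gamma+\rho r^2+\frac{L^2}{\rho Jn}+R=\gamma+28\,\omega\sqrt{\log(2J)}+R.\tag{12}$$
Here $R$ is $2/(JM)$ times the sum of the nonnegative variables $R_j$ over all stages of all tests. There are at most $PJ$ stages, and whether a stage is run is determined by the past. Thus (6) and (10) give
$$ER\le28P\omega.\tag{13}$$

*A failed test.* Let $\Xi$ be the maximum of $(\ell_j(x^*)-f^*)_+$ over all stages of all tests. If TEST($\gamma$) fails, then $x^*$ violates one of its cuts, and so $\gamma<f^*+\Xi$.

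To bound $\Xi$, let $X_t$ be $v_t+\langle g_t,x^*-z_t\rangle$ minus its conditional mean given the past. By (3) and convexity, that mean is at most $f_{i_t}(x^*)+\mu L\sqrt d$. Hence
$$\ell_j(x^*)-f^*\le\mu L\sqrt d+\frac1M\sum_tX_t.$$
Given the past, $v_t$ is a $\mu L$-Lipschitz function of $u$, and $\mu\le D$. The term $\langle g_t,x^*-z_t\rangle$ is the product of two sub-Gaussian variables with parameters $L$ and $D$. So $X_t$ is centered with subexponential norm at most $CLD$. By [20, Section 2.7],
$$E[e^{\tau X_t}\mid\text{past}]\le e^{C\tau^2L^2D^2}\qquad\text{for }|\tau|\le c/(LD).$$
With $\tau=c/(LD\sqrt M)$, each stage satisfies $E\exp(\tau\sum_tX_t)\le C$. There are at most $K$ stages, so Jensen's inequality and (10) yield
$$E\Xi\le\mu L\sqrt d+\frac{\log(1+CK)}{\tau M}\le\mu L\sqrt d+C\omega\log(2K).\tag{14}$$

*Conclusion.* Throughout the bisection we have
$$\gamma_-\le f^*+\Xi,\qquad f(\hat x)\le\gamma_++28\,\omega\sqrt{\log(2J)}+R.$$
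Both inequalities hold initially, and the preceding steps preserve them. At the end, $\gamma_+-\gamma_-=LD\,2^{-P}\le\omega$. By (13) and (14),
$$Ef(\hat x)-f^*\le C\omega\log(2K)+\mu L\sqrt d.$$

If $J=K'$, then $\omega=Lw(K')^{-3/2}$. Otherwise $J\ge m^{1/3}/2$ and $Jn\ge K'/2$, so $\omega\le3Lw\,m^{-1/3}(K')^{-1/2}$. Since $K'\ge cK/\log(2K)$, we obtain (9). □

**Remark 3.** For $\mu\le\delta/(2\sqrt d)$, Algorithm SIGF reaches expected error $L\delta$ in
$$K=\tilde O\big((w/\delta)^{2/3}+m^{-2/3}(w/\delta)^2\big)$$
cycles. The first term dominates when $m\ge(w/\delta)^2$. In that range, apart from logarithms, SIGF improves on the bound $D/\delta$ of AIGF as soon as $\delta<D^3/w^2$. For the unit $l_1$-ball and the simplex, this condition only requires $\delta\lesssim1/\log d$.

## 4. Incremental gradient-free method with randomized order

When the agents are sampled independently, no multipliers or anchors are needed.

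> **Algorithm WIGF**
>
> **Initialization:** Given $N\ge1$ and $\mu>0$, set $\eta=7L\sqrt N$ and $\theta=0$.
>
> **Step 1:** For $t=1,\dots,N$: set $z_t=\nabla\Psi(\theta)$, draw $i_t$ uniformly from $\{1,\dots,m\}$, obtain $g_t$ from a visit to agent $i_t$ at $z_t$, and update $\theta\leftarrow\theta-g_t$.
>
> **Step 2:** Output $\hat x=N^{-1}\sum_tz_t$.

**Theorem 4.1.** *Under Assumption 1, the output of Algorithm WIGF satisfies*
$$Ef(\hat x)-f^*\le\frac{14Lw}{\sqrt N}+\mu L\sqrt d.$$

*Proof.* The index $i_t$ is independent of $z_t$. Hence (3) gives
$$E\langle g_t,z_t-x^*\rangle\ge Ef(z_t)-f^*-\mu L\sqrt d.$$
Sum over $t$, apply Lemma 2.2 with $a_t=0$, and use the convexity of $f$. □

**Remark 4.** The resulting complexity is $O(m^2L^2w^2/\epsilon^2)$, compared with $O(d^2m^2L^2D^2/\epsilon^2)$ in bound (18) of [13]. By Theorem 3.2, the cyclic order attains the same complexity whenever $m\le w^2/(D\delta)$.

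## 5. Lower bounds

In this section $L=1$. For $b\ge1$, consider
$$X_b=\{x\in\mathbb R^d:\ \|x\|\le1,\ \|x\|_1\le\sqrt b\}.$$
Its diameter is $2$ and its Gaussian width is at most $\sqrt{2b\log(2d)}$. The case $b=1$ is the unit $l_1$-ball.

A method may be randomized, may use unlimited memory and computation, and may choose its two evaluation points per visit adaptively anywhere in $\mathbb R^d$. Its output must lie in $X_b$. The proof of part (ii) adapts the alternating chain construction of [2, 21].

**Theorem 5.1.** *(i) Let $d\ge4N$. For every method making $N$ visits, in any order, there are convex $1$-Lipschitz components for which*
$$Ef(\hat x)-f^*\ge\tfrac12\min\{1,\sqrt{b/(4N)}\}.$$

*(ii) Let $m\ge2$ and $d\ge2\cdot10^5\,mK^5$. For every method making $K$ cycles, there are convex $1$-Lipschitz components for which*
$$Ef(\hat x)-f^*\ge\tfrac1{100}\min\{K^{-1},\sqrt b\,K^{-3/2}\}.$$

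*Proof.* In both parts we fix the internal randomness of the method and bound the mean error over a random instance. Averaging over the internal randomness then gives a fixed instance with the stated error.

(i) Put $k=4N$ and $\varrho=\min\{1,\sqrt{b/k}\}$. Let $x^*$ be uniform on the sphere of radius $\varrho$ in the first $k$ coordinates. Then $x^*\in X_b$. Set $f_i(x)=\|x-x^*\|$ for every $i$.

An evaluation at $x$ reveals exactly $\langle x,x^*\rangle$. We may therefore assume that the method learns the coordinates of $x^*$ along $2N$ adaptively chosen orthonormal vectors of $\mathbb R^k$. By rotational invariance, these answers have the same joint law as the first $2N$ coordinates of $x^*$.

Given the answers, the remaining component $x^*_\perp$ has a known norm and a symmetric distribution. The triangle inequality gives
$$E\|\hat x-x^*\|\ge E\|x^*_\perp\|\ge\varrho^{-1}E\|x^*_\perp\|^2=\varrho/2.$$

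(ii) Put
$$q=2K+1,\qquad\beta=\min\{q^{-1/2},\sqrt b/q\},\qquad\nu=\frac1{16q^{3/2}}.$$
Choose distinct coordinates $j_1,\dots,j_q$ uniformly at random, and define
$$H_1(x)=\max\{\beta-x_{j_1},\,2\nu\|x\|\},\qquad H_l(x)=\max\{x_{j_{l-1}}-x_{j_l},\,2\nu\|x\|\}\quad(2\le l\le q).$$
The first $\lfloor m/2\rfloor$ agents hold $(2\sqrt q)^{-1}\sum_{l\text{ odd}}H_l$. The next $\lfloor m/2\rfloor$ agents hold $(2\sqrt q)^{-1}\sum_{l\text{ even}}H_l$. A remaining agent, if any, holds zero.

The affine terms of equal parity involve disjoint coordinates. Each of the two sums is therefore Lipschitz with constant $\sqrt q+2\nu q\le2\sqrt q$, and the components are convex and $1$-Lipschitz. With $H=\sum_lH_l\ge0$, we have
$$f=\frac{\lfloor m/2\rfloor}{2m\sqrt q}\,H.$$
The point $x^\circ$ with entries $\beta$ at $j_1,\dots,j_q$ and zero elsewhere belongs to $X_b$. It satisfies $H(x^\circ)=2\nu q\beta\sqrt q=\beta/8$.

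Number the successive passes through the two groups by $a=1,\dots,2K$. Consider a modified run in which, during pass $a$, every $H_l$ with $l>a$ is replaced by $2\nu\|x\|$. In this run, the queries in pass $a$ depend only on $j_1,\dots,j_a$. We assign the output to pass $2K$.

Let $G$ be the event that each such query or output $x$ satisfies $|x_{j_l}|\le\nu\|x\|$ for all $l>a$. A vector has fewer than $\nu^{-2}$ coordinates that violate this inequality. Given $j_1,\dots,j_a$, each later index is uniform among at least $d-q$ coordinates. Hence
$$P(G^c)\le\frac{(2mK+1)\,q\,\nu^{-2}}{d-q}\le\frac12.$$

The agents in pass $a$ hold only terms with $l\equiv a\pmod 2$. Every replaced term thus has $l-1>a$, and on $G$ its replacement does not change the answer. By induction, the actual and modified runs agree on $G$.

On this event, telescoping gives
$$H(\hat x)\ge\beta-\hat x_{j_q}\ge\beta-\nu\ge15\beta/16.$$
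Therefore $EH(\hat x)-H(x^\circ)\ge15\beta/32-\beta/8\ge\beta/3$. Since $\lfloor m/2\rfloor\ge m/3$, the expected error is at least $\beta/(18\sqrt q)$. Finally, use $q\le3K$. □

**Corollary 5.2.** *Let $m\ge2$, $1\le b\le mK$ and $d\ge2\cdot10^5\,mK^5$. Suppose that at least one of the conditions*
$$K\le b,\qquad m\le bK,\qquad m\ge K^3$$
*holds. Then, up to powers of $\log d$, the smallest worst-case expected error of a $K$-cycle method on $X_b$ is*
$$\sqrt{\frac b{mK}}+\min\Big\{\frac1K,\frac{\sqrt b}{K^{3/2}}\Big\}.\tag{15}$$

*Proof.* The lower bound is Theorem 5.1 with $N=mK$. For the upper bound, take $\mu$ sufficiently small. If $K\le b$ or $m\le bK$, then $1/K$ is at most (15), and Theorem 3.2 suffices. If $m\ge K^3$, use whichever of Theorems 3.2 and 3.4 gives the smaller bound. □

Likewise, Theorem 5.1(i) shows that Theorem 4.1 is optimal on $X_b$, up to a factor $O(\sqrt{\log d})$, when $b\le N\le d/4$.

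## 6. Conclusions

For convex Lipschitz components and two exact values per visit, the dimension factor in the complexity of incremental gradient-free methods can be replaced by the squared ratio of the Gaussian width to the diameter of the feasible set. The cyclic order then costs only an additive $O(LD/K)$ in the error. When $m\ge K^3$, Steiner anchors give total error $\tilde O(LwK^{-3/2})$.

Our lower bounds concern the high-dimensional sets $X_b$, and we do not claim optimality for every feasible set. On $X_b$, the upper and lower bounds do not match when $K>b$ and $bK<m<K^3$. It remains open whether one cyclic method can achieve $\tilde O(Lw/\sqrt{mK}+LwK^{-3/2})$ for all $m$ and $K$.
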